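# Multiple gradient descent on subsets of objectives: halfspace depth and factor-three Tverberg partitions in randomized polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Stochastic multiple gradient descent; Halfspace depth; Tverberg partition; Colourful Carathéodory problem

## Abstract

When the objectives greatly outnumber the design variables, Pareto stationarity says little about a design. A finer measure is its depth, the fraction of objectives that must be deleted before a common descent direction appears. We study the Multiple Gradient Descent Algorithm (*MGDA*) applied to one subset of the objectives at a time.

With random subsets and objectives that are squared distances to bounded targets, the algorithm converges almost surely. Its limits approach the designs of maximal depth as the subsets grow. A time-averaged depth bound holds for nonconvex objectives under a centring hypothesis. This mechanism can be exponentially slow.

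Our main result is that good subsets can be computed. Any $m$ rational points in $\mathbb R^d$ can be split into more than $m/(3(d+1))$ groups whose convex hulls have a common point. The algorithm is randomized and always correct. Its expected time is polynomial in the binary length of the input, the dimension being part of the input. The number of groups is within a factor three of Tverberg's bound, whereas the earlier polynomial algorithms known to us lose a factor of order $d$ or more.

For smooth objectives that are bounded below and depend affinely on $d$ known rational parameters, *MGDA* on these groups finds a design that stays approximately Pareto stationary after any $m/(3(d+1))$ objectives are deleted.

## 1. Introduction

An engineering system must perform well in many operating conditions, and each condition can be treated as an objective. Mercier, Poirion, and Désidéri (2018) report a flow control problem with six design variables and 800 objectives. With such proportions, handling all the gradients at every iteration is costly. Pareto stationarity also becomes a weak requirement, since two opposed gradients make a design stationary even if all the other objectives could be improved together. One would like to work with a few objectives at a time, and to obtain a design whose optimality does not rest on a few of them.

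The common descent vector of Fliege and Svaiter (2000) and Désidéri (2012) was combined with stochastic approximation by Mercier et al. (2018), giving the *SMGDA* algorithm. The sampled vector is biased, and later work has concentrated on reducing this bias (Fernando et al., 2023; Liu & Vicente, 2019). Quinton and Rey (2024) proposed sampling the objectives themselves and studied the method experimentally. We show that its behaviour is governed by halfspace depth (Tukey, 1975). The link between depth and Pareto optimality is due to Mizera (2002), and related ideas appear in voting theory (Caplin & Nalebuff, 1991; Kramer, 1977).

Computing deep points in high dimension is a long-standing problem. Every distribution on $\mathbb R^d$ has a point of depth at least $1/(d+1)$ (Rado, 1946). For $m$ points, Tverberg (1966) provides a certificate: a partition into $\lceil m/(d+1)\rceil$ groups whose convex hulls meet. The best polynomial-time guarantees known to us are weaker. Iterated Radon points give depth of order $1/d^2$ (Clarkson et al., 1996), and the algorithms for partitions give at best of order $m/d^2$ groups (see Har-Peled & Zhou, 2021). Cherapanamjeri (2024) obtains depth of order $1/d$ up to a displacement $\varepsilon$, in time polynomial in $1/\varepsilon$ and without a partition.

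Tverberg's theorem follows from the colourful Carathéodory theorem (Bárány, 1982), which needs $s+1$ colours in dimension $s$. The algorithms of Bárány and Onn (1997) for that problem depend on a conditioning parameter. Mulzer and Stein (2018) solve it in quasi-polynomial time with order $s^2\log s$ colours. We solve it in randomized polynomial time with $3s$ colours.

Section 2 recalls the common descent vector and defines depth. Section 3 treats random subsets. Section 4 presents the exchange algorithm and proves the main results, Theorems 3 to 5. Section 5 gives three illustrations.

## 2. Common descent vector and depth

### 2.1. Convex hull and Pareto stationarity

We use the standard inner product throughout. The following lemma is the usual characterization of the projection onto a convex set (see Désidéri, 2012).

**Lemma 1.** *The convex hull of finitely many vectors has a unique element $\xi^\star$ of minimum norm. Every element $v$ of the hull satisfies $\langle v,\xi^\star\rangle\ge\|\xi^\star\|^2$.*

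The family is called *stationary* if $\xi^\star=0$. By Lemma 1, this happens exactly when no vector has a positive inner product with all its members. When the vectors are the gradients of some objectives at $x$, the vector $\xi^\star$ is their common descent vector, and stationarity is Pareto stationarity of $x$.

### 2.2. Depth of a design

Consider continuously differentiable objectives $f(\cdot,w)$ on $\mathbb R^n$, indexed measurably by the values of a random variable $W$. A finite family corresponds to $W$ uniform on $m$ indices.

**Definition 1.** The *depth* of $x$, and its depth with tolerance $\gamma>0$, are

$$
D(x)=\inf_{\|u\|=1}\mathbb P\big(\langle\nabla f(x,W),u\rangle\le0\big),\qquad
D_\gamma(x)=\inf_{\|u\|=1}\mathbb P\big(\langle\nabla f(x,W),u\rangle<\gamma\big).
$$

We have $D_\gamma(x)\downarrow D(x)$ as $\gamma\downarrow0$. For a finite family, $mD(x)$ is the least number of objectives whose deletion destroys the Pareto stationarity of $x$. In the *location problem*

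$$
f(x,w)=\tfrac12\|x-w\|^2,\qquad w\in\mathbb R^n, \tag{1}
$$

$D$ is Tukey's halfspace depth, and its maximizers are the Tukey medians.

## 3. Multiple gradient descent on random subsets

### 3.1. Probabilistic prerequisites

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $Y_k$ and $a_k$ be nonnegative and adapted to a filtration $(\mathcal F_k)$. Let $b_k\ge0$ be summable constants, and suppose that

$$
\mathbb E[Y_k\mid\mathcal F_{k-1}]\le Y_{k-1}-a_{k-1}+b_k .
$$

Then, almost surely, $Y_k$ converges and $\sum a_k<\infty$.

The next lemma is a standard argument of the scenario approach (Calafiore & Campi, 2006). Hayakawa, Lyons, and Oberhauser (2023) study such bounds in detail.

**Lemma 2.** *Let $Z_1,\dots,Z_q$ be independent copies of a random vector $Z\in\mathbb R^n$, with $q>n$. If $\mathbb P(\langle Z-z,u\rangle\le0)\ge\alpha$ for all $u$, then*

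$$
\mathbb P\big(z\notin\operatorname{conv}\{Z_1,\dots,Z_q\}\big)\le\pi_q(\alpha):=\binom qn(1-\alpha)^{q-n}.
$$

**Proof.** Take $z=0$, and suppose that the minimum-norm element $\xi^\star$ of the hull is nonzero. By Lemma 1, a convex representation of $\xi^\star$ uses only points of the hyperplane $\langle\cdot,\xi^\star\rangle=\|\xi^\star\|^2$. By Carathéodory's theorem, $\xi^\star$ is therefore the minimum-norm element $\xi_I$ of $\operatorname{conv}\{Z_i:i\in I\}$ for some set $I$ of $n$ indices. Moreover, $\langle Z_i,\xi_I\rangle>0$ for all $i\notin I$.

For fixed $I$, conditionally on $(Z_i)_{i\in I}$, this last event has probability at most $(1-\alpha)^{q-n}$. Summing over $I$ gives the bound. □

### 3.2. Problem statement

Fix $q>n$. At iteration $k$, draw fresh independent copies $W_k^1,\dots,W_k^q$ of $W$. Let $\xi_k^\star$ be the common descent vector of the corresponding objectives at $X_{k-1}$, and set

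$$
X_k=X_{k-1}-\epsilon_k\xi_k^\star. \tag{2}
$$

The point $X_0$ is deterministic, and the steps satisfy

$$
0<\epsilon_k\le1,\qquad \sum\epsilon_k=\infty,\qquad \sum\epsilon_k^2<\infty .
$$

This is the unmodified *SMGDA* for the $q$ random objectives $f(x,W^1),\dots,f(x,W^q)$. We write $\mathcal F_k$ for the σ-algebra generated by the first $k$ draws, and $\xi^\star(x)$ for the random common descent vector at a fixed point $x$.

### 3.3. Convergence proofs

**Lemma 3.** *For all $x$ and $\gamma>0$, we have $\mathbb E\|\xi^\star(x)\|^2\ge\gamma^2(1-D_\gamma(x))^q$.*

**Proof.** Let $u$ be a unit vector. With probability $\mathbb P(\langle\nabla f(x,W),u\rangle\ge\gamma)^q$, all the sampled gradients have inner product at least $\gamma$ with $u$. In that case $\|\xi^\star(x)\|\ge\langle\xi^\star(x),u\rangle\ge\gamma$. Take the supremum over $u$. □

#### 3.3.1. Convergence for the location problem

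**Theorem 1.** *Consider problem (1) with $W$ bounded. Let $\mathcal X$ be the convex hull of its support, and let $X_0\in\mathcal X$. Then $X_k$ converges almost surely and in mean square to a random point of the set $S_q$ of minimizers of*

$$
\Psi_q(x)=\tfrac12\,\mathbb E\,\operatorname{dist}\big(x,\operatorname{conv}\{W^1,\dots,W^q\}\big)^2 .
$$

*If $S_\infty$ denotes the set of designs of maximal depth, then*

$$
\lim_{q\to\infty}\ \sup_{x\in S_q}\operatorname{dist}(x,S_\infty)=0 .
$$

**Proof.** Let $R$ be the diameter of the compact set $\mathcal X$. The vector $\xi^\star(x)$ equals $x$ minus its projection onto the sampled hull. Hence the iterates stay in $\mathcal X$, and $\mathbb E\,\xi^\star(x)=\nabla\Psi_q(x)$. The function $\Psi_q$ is convex, and projecting an exterior point onto $\mathcal X$ decreases it strictly. So $S_q$ is a nonempty compact subset of $\mathcal X$.

For $z\in S_q$, convexity gives

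$$
\mathbb E\big[\|X_k-z\|^2\mid\mathcal F_{k-1}\big]\le\|X_{k-1}-z\|^2-2\epsilon_k\big(\Psi_q(X_{k-1})-\min\Psi_q\big)+\epsilon_k^2R^2 .
$$

Apply the Robbins–Siegmund theorem to a countable dense set of such $z$. Almost surely, $\|X_k-z\|$ converges for every $z\in S_q$, and $\liminf\Psi_q(X_k)=\min\Psi_q$. A subsequence therefore converges to a point of $S_q$, and the whole sequence converges to that point. Mean square convergence follows from boundedness.

The function $D$ is upper semicontinuous and vanishes outside $\mathcal X$. It thus attains its maximum $\alpha$ at some $z\in\mathcal X$. For $x\in S_q$, Lemmas 3 and 2 give

$$
\gamma^2(1-D_\gamma(x))^q\le2\Psi_q(x)\le2\Psi_q(z)\le R^2\pi_q(\alpha).
$$

Taking $q$-th roots, we obtain for every $\gamma>0$

$$
\liminf_{q\to\infty}\ \inf_{x\in S_q}D_\gamma(x)\ge\alpha. \tag{3}
$$

Suppose that points $x_q\in S_q$ converge along a subsequence to a point $x$ with $D(x)<\alpha$. Choose $\gamma$ with $D_{2\gamma}(x)<\alpha$. Once $\|x_q-x\|\le\gamma$, we have $D_\gamma(x_q)\le D_{2\gamma}(x)$, which contradicts (3). Compactness of $\mathcal X$ completes the proof. □

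#### 3.3.2. Nonconvex objectives

We now replace (1) by three hypotheses.

- **H1** $\|\nabla f(x,w)\|\le M$ for all $x$ and $w$.
- **H2** $L:\mathbb R^n\to\mathbb R$ is bounded below and has a $\beta$-Lipschitz gradient.
- **H3** For some $\alpha>0$ and all $x,u$, we have $\mathbb P\big(\langle\nabla f(x,W)-\nabla L(x),u\rangle\le0\big)\ge\alpha$.

The algorithm does not need to know $L$.

**Remark 1.** Hypothesis H3 holds in the following cases, H2 being assumed for the indicated function $L$.

- If $f$ is affine in $w\in\mathbb R^d$, take $L=f(\cdot,\bar w)$ with $\bar w$ a Tukey median of $W$. Then $\alpha\ge1/(d+1)$ by Rado's theorem.
- If every $\nabla f(x,W)$ has a log-concave law, take $L=\mathbb Ef(\cdot,W)$ and $\alpha=1/e$. Indeed, a closed halfspace containing the mean of such a law has probability at least $1/e$ (Caplin & Nalebuff, 1991).
- If every $\nabla f(x,W)$ is symmetric about its mean, the same $L$ gives $\alpha=1/2$.

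**Theorem 2.** *Assume H1–H3, and let $\gamma>0$ and $0<\eta\le\alpha$. Almost surely,*

$$
\limsup_{K\to\infty}\frac{\sum_{k\le K}\epsilon_k\mathbf 1\{D_\gamma(X_{k-1})\le\alpha-\eta\}}{\sum_{k\le K}\epsilon_k}
\le\frac{2M^2}{\gamma^2}\,\frac{\pi_q(\alpha)}{(1-\alpha+\eta)^q}.
$$

*The right-hand side tends to zero exponentially fast as $q\to\infty$.*

**Proof.** Taking $u=-\nabla L(x)$ in H3 shows that $\|\nabla L\|\le M$. Put $A_k=\langle\nabla L(X_{k-1}),\xi_k^\star\rangle$.

If $\nabla L(X_{k-1})$ lies in the hull of the sampled gradients, then $A_k\ge\|\xi_k^\star\|^2$ by Lemma 1. In every case, $A_k\ge\|\xi_k^\star\|^2-2M^2$. Lemmas 2 and 3 yield

$$
\mathbb E[A_k\mid\mathcal F_{k-1}]\ge\gamma^2\big(1-D_\gamma(X_{k-1})\big)^q-2M^2\pi_q(\alpha). \tag{4}
$$

By H2,

$$
L(X_k)\le L(X_{k-1})-\epsilon_kA_k+\tfrac12\beta M^2\epsilon_k^2 ,
$$

so the partial sums of $\sum\epsilon_kA_k$ are bounded above. The martingale $\sum\epsilon_k(A_k-\mathbb E[A_k\mid\mathcal F_{k-1}])$ is bounded in $L^2$ and converges almost surely. Hence the partial sums of $\sum\epsilon_k\mathbb E[A_k\mid\mathcal F_{k-1}]$ are almost surely bounded above.

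Multiply (4) by $\epsilon_k$, sum, and divide by $\sum_{k\le K}\epsilon_k$. The result follows because $(1-D_\gamma)^q\ge(1-\alpha+\eta)^q$ wherever $D_\gamma\le\alpha-\eta$. □

**Remark 2.** These theorems do not give an efficient method. At a design of depth $\delta>0$, Lemma 2 shows that iteration (2) moves with probability at most $\pi_q(\delta)$, which is exponentially small in $q$. However, the error term in (4) disappears if every subset used has $\nabla L$ in its hull. The next section constructs many disjoint subsets with this property.

## 4. Multiple gradient descent on computed subsets

### 4.1. Geometric prerequisites

We use four classical results.

- **(G1)** A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960).
- **(G2)** Marginals of log-concave functions are log-concave (Prékopa, 1973). This applies to the volumes of parallel sections of a convex body, and to the distribution function of an integrable log-concave function on $\mathbb R$.
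- **(G3)** Rational linear programs can be solved exactly in polynomial time (see Grötschel, Lovász, & Schrijver, 1988).
- **(G4)** The volume of a full-dimensional polytope given by rational inequalities can be estimated with relative error $\tau$ and failure probability $\delta$, in time polynomial in the input length, $1/\tau$ and $\log(1/\delta)$ (Dyer, Frieze, & Kannan, 1991). The inner and outer balls required by that algorithm are obtained from (G3).

We also need an inequality in one variable.

**Lemma 4.** *Let $g$ be a log-concave function on $\mathbb R$ whose support is compact and contains $0$ in its interior. Suppose that*

$$
\int_0^\infty g(t)\,dt=1,\qquad g(0)\int_0^\infty t\,g(t)\,dt\le\frac13 .
$$

*Then $\int_{-\infty}^0g(t)\,dt<0.56$.*

**Proof.** Let $G(t)=\int_{-\infty}^tg$ and $T=G(0)>0$. By (G2), the ratio $g/G$ is nonincreasing in the interior of the support. Hence $g(0)\ge Tg(t)/G(t)$ for almost every $t>0$. Since $G(\infty)=1+T$,

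$$
\begin{aligned}
g(0)\int_0^\infty t\,g(t)\,dt&=g(0)\int_0^\infty\big(1+T-G(t)\big)\,dt\\
&\ge\int_0^\infty\big(1+T-G(t)\big)\frac{Tg(t)}{G(t)}\,dt
=\int_0^1\frac{T(1-y)}{T+y}\,dy=:\varphi(T).
\end{aligned}
$$

The last integrand increases with $T$, and

$$
\varphi(T)=T\big[(1+T)\log(1+1/T)-1\big].
$$

As $\log(39/14)>1.023$, we get $\varphi(0.56)>0.56\,(1.56\cdot1.023-1)>1/3$. Therefore $T<0.56$. □

### 4.2. Problem statement

Let $C_1,\dots,C_N\subset\mathbb Q^s$ be finite sets, called colours, each containing $0$ in its convex hull. A *selection* is a tuple $p=(p_1,\dots,p_N)$ with $p_j\in C_j$. The colourful Carathéodory problem asks for a stationary selection.

The problem is trivial if some colour contains the zero vector. Positive rescaling of individual vectors preserves stationarity. We therefore assume that all vectors are nonzero and integral, with entries at most $B$ in absolute value.

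Define

$$
K(p)=\{u\in[-1,1]^s:\langle p_j,u\rangle\ge0,\ j=1,\dots,N\},\qquad V(p)=\operatorname{vol}K(p).
$$

Up to sign, $K(p)$ is the cone of common descent directions, truncated by a cube.

If $p$ is not stationary, small positive multiples of $\xi^\star$ are interior to $K(p)$. If $\sum\lambda_jp_j=0$ is a convex combination, then $K(p)\subset p_j^\perp$ for each $j$ with $\lambda_j>0$. Hence $V(p)=0$ if and only if $p$ is stationary.

A *neighbour* of $p$ is a selection that differs from it in one colour.

**Algorithm 1: Volume exchange.**

```
input: colours C_1, ..., C_N in dimension s, with N ≥ 3s
begin
    Choose any selection p;
    for k = 1, ..., k_max = ⌈100 s(s+2) log(2sB)⌉ do
        Test p and its neighbours for stationarity by linear programming;
        if one is stationary, return it with its convex coefficients;
        Estimate V at every neighbour, with relative error 0.001;
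        Replace p by a neighbour with the smallest estimate;
    Restart if nothing has been returned.
```

**Remark 3.** Exchanging one colour at a time is the scheme of Bárány and Onn (1997), who measure progress by $\|\xi^\star\|$. Cutting through a centroid is the classical centre of gravity method (see Bertsimas & Vempala, 2004). The idea that a cutting plane method can discard constraints and keep only $O(s)$ of them is due to Vaidya (1996). The observation used here is that discarding a constraint frees its colour, and a free colour can always supply a cut through the centroid or beyond it.

### 4.3. Convergence proofs

Let $K_j$ be the polytope obtained from $K=K(p)$ by deleting the constraint of colour $j$.

**Proposition 1.** *If $N\ge3s$ and $V(p)>0$, then $\operatorname{vol}K_j<1.56\,V(p)$ for some $j$.*

**Proof.** The claim is clear if some $K_j$ equals $K$, so suppose that none does. The faces $F_j=K\cap p_j^\perp$ are then distinct facets of $K$.

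Let $c$ be the centroid of $K$. Put $\nu_j=p_j/\|p_j\|$ and $b_j=\langle\nu_j,c\rangle$. The pyramids with apex $c$ and bases $F_j$ lie in $K$ and have disjoint interiors. Hence

$$
\sum_{j=1}^N\frac{b_j\operatorname{vol}_{s-1}F_j}{s}\le V(p).
$$

We can therefore fix $j$ such that

$$
\frac{b_j\operatorname{vol}_{s-1}F_j}{V(p)}\le\frac sN\le\frac13. \tag{5}
$$

Consider the sections of the larger polytope,

$$
g(t)=\frac{\operatorname{vol}_{s-1}\{u\in K_j:\langle\nu_j,u\rangle=t\}}{V(p)} .
$$

This function is log-concave by (G2). Since $K_j\ne K$, the polytope $K_j$ has points on both sides of $p_j^\perp$, so $0$ is interior to the support of $g$. Moreover,

$$
\int_0^\infty g=1,\qquad\int_0^\infty t\,g(t)\,dt=b_j,\qquad g(0)=\frac{\operatorname{vol}_{s-1}F_j}{V(p)} .
$$

By (5), Lemma 4 applies and gives $\operatorname{vol}K_j/V(p)=1+\int_{-\infty}^0g<1.56$. □

**Proposition 2.** *If $N\ge3s$ and $V(p)>0$, then some neighbour $p'$ satisfies $V(p')\le0.987\,V(p)$.*

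**Proof.** Take $j$ from Proposition 1, and let $c_j$ be the centroid of $K_j$. Since $0\in\operatorname{conv}C_j$, some $v\in C_j$ satisfies $\langle v,c_j\rangle\le0$. Let $p'$ be obtained by replacing $p_j$ with $v$. Then $K(p')=K_j\cap\{u:\langle v,u\rangle\ge0\}$, and (G1) gives

$$
V(p')\le(1-1/e)\operatorname{vol}K_j\le1.56\,(1-1/e)\,V(p)\le0.987\,V(p).\qquad\square
$$

**Lemma 5.** *If $V(p)>0$, then $V(p)\ge(sB)^{-s(s+2)}$.*

**Proof.** Each vertex of $K(p)$ solves a nonsingular integer system of order $s$ with coefficients bounded by $B$. By Cramer's rule, its coordinates have a common denominator at most $s!B^s\le(sB)^s$.

Take affinely independent vertices $v_0,\dots,v_s$. The determinant with rows $(1,v_i)$ becomes a nonzero integer when each row is multiplied by its denominator. The simplex on these vertices thus has volume at least $(sB)^{-s(s+1)}/s!$, and $s!\le(sB)^s$. □

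**Theorem 3.** *Given $N\ge3s$ finite subsets of $\mathbb Q^s$, each containing the origin in its convex hull, Algorithm 1 finds one vector from each set and a convex combination of these vectors equal to zero. Its output is always correct. Its expected running time is polynomial in the binary length of the input.*

**Proof.** Correctness follows from the exact test (G3).

Let $P=\sum_j|C_j|$. A selection has at most $P$ neighbours, so one pass through the loop uses at most $Pk_{\max}$ volume estimates. Give each estimate failure probability $1/(2Pk_{\max})$. By (G3) and (G4), the pass takes polynomial time. With probability at least $1/2$, all its estimates are accurate.

Suppose that they are, and that the pass returns nothing. By Proposition 2, each iteration multiplies $V$ by at most

$$
0.987\cdot\frac{1.001}{0.999}<0.99 .
$$

The final selection is not stationary, yet its volume is at most

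$$
2^se^{-k_{\max}/100}\le2^s(2sB)^{-s(s+2)}<(sB)^{-s(s+2)}.
$$

This contradicts Lemma 5. Each pass therefore succeeds with probability at least $1/2$, and the expected number of passes is at most two. □

**Remark 4.** With only $s+1$ colours, one can apply Theorem 3 to three copies of each. This gives a stationary family with at most three vectors per colour. The polynomial algorithm of Mulzer and Stein (2018) allows $\lceil\varepsilon s\rceil$ vectors per colour, for fixed $\varepsilon>0$.

### 4.4. Tverberg partitions and deep designs

**Theorem 4.** *Let $w_1,\dots,w_m\in\mathbb Q^d$ and*

$$
r=\Big\lfloor\frac m{3(d+1)}\Big\rfloor+1 .
$$

*An always correct randomized algorithm finds a partition $I_1,\dots,I_r$ of $\{1,\dots,m\}$ and a rational point*

$$
\bar w\in\bigcap_{i=1}^r\operatorname{conv}\{w_j:j\in I_i\},
$$

*in expected time polynomial in the binary length of the input. The halfspace depth of $\bar w$ is at least $r/m>1/(3(d+1))$.*

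**Proof.** The case $r=1$ is trivial. For $r\ge2$ we use the reduction of Sarkaria (1992), in the form given by Bárány and Onn (1997).

Let $y_1,\dots,y_{r-1}$ be the standard basis of $\mathbb R^{r-1}$, and let $y_r=-(y_1+\dots+y_{r-1})$. Define

$$
C_j=\{y_i\otimes(w_j,1):i=1,\dots,r\}\subset\mathbb Q^s,\qquad s=(r-1)(d+1).
$$

The elements of each $C_j$ sum to zero, and $m\ge3s$. Theorem 3 provides indices $i(j)$ and convex coefficients $\lambda_j$ with

$$
\sum_j\lambda_j\,y_{i(j)}\otimes(w_j,1)=0 .
$$

Set $I_i=\{j:i(j)=i\}$ and $z_i=\sum_{j\in I_i}\lambda_j(w_j,1)$. The last equation says that $z_1=\dots=z_r$. The final coordinates of these vectors sum to one, so each equals $1/r$. Thus $\bar w=r\sum_{j\in I_i}\lambda_jw_j$ does not depend on $i$ and belongs to every hull.

A closed halfspace containing $\bar w$ contains a point of each group, which gives the depth bound. □

We return to the multiobjective problem, with objectives

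$$
f_j(x)=h_0(x)+\langle w_j,h(x)\rangle,\qquad x\in\mathbb R^n,\quad j=1,\dots,m, \tag{6}
$$

where the parameters $w_j\in\mathbb Q^d$ are known. No convexity is assumed.

**Theorem 5.** *Suppose that the objectives (6) are bounded below and have $\beta$-Lipschitz gradients. Compute the partition of Theorem 4, and let $\xi_i^\star(x)$ be the common descent vector of group $I_i$. Starting from $x_0$, repeat*

$$
x\leftarrow x-\xi_i^\star(x)/\beta
$$

*with any group such that $\|\xi_i^\star(x)\|\ge\gamma$, as long as one exists. The iteration stops after at most*

$$
\frac{2\beta}{\gamma^2}\max_j\big(f_j(x_0)-\inf f_j\big)
$$

*steps. The final design satisfies $D_\gamma(x)>1/(3(d+1))$. After deleting any set of at most $m/(3(d+1))$ objectives, the common descent vector of the remaining ones at $x$ has norm less than $\gamma$.*

**Proof.** For every $i$, the function $L=h_0+\langle\bar w,h\rangle$ is a convex combination of the objectives of group $I_i$. Its gradient is therefore $\beta$-Lipschitz, and Lemma 1 gives $\langle\nabla L(x),\xi_i^\star(x)\rangle\ge\|\xi_i^\star(x)\|^2$. Each step thus decreases $L$ by at least $\gamma^2/(2\beta)$. Since $L(x_0)-\inf L\le\max_j(f_j(x_0)-\inf f_j)$, the bound on the number of steps follows.

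At termination, the gradient hull of every group contains a vector of norm less than $\gamma$. For each unit vector $u$, every group therefore has a member with $\langle\nabla f_j(x),u\rangle<\gamma$. This gives $D_\gamma(x)\ge r/m$. Finally, deleting at most $r-1$ objectives leaves one group intact. □

**Remark 5.** Once $\bar w$ is known, one may also minimize $L$ directly. A global minimizer of $L$, if one exists, remains weakly Pareto optimal after any $r-1$ deletions. Indeed, a design that strictly improved every objective of an intact group would decrease $L$.

## 5. Illustrations

### 5.1. A two-scenario problem

Take problem (1) on the line, with $W=1$ with probability $a\in(0,1/2)$ and $W=0$ otherwise. On $[0,1]$,

$$
\Psi_q(x)=\tfrac12\big[(1-a)^qx^2+a^q(1-x)^2\big].
$$

By Theorem 1, *SMGDA* converges to

$$
x_q=\frac{a^q}{a^q+(1-a)^q}.
$$

All $q$ mean objectives have the same unique minimizer $a$, but $x_q\ne a$ for $q\ge2$. As $q$ grows, the limit moves from the mean to the median $0$. Inside $(0,1)$, an iteration moves with probability $a^q+(1-a)^q$, which illustrates the slowdown of Remark 2.

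### 5.2. The best possible depth

Take problem (1) with equally many targets at each vertex of a simplex in $\mathbb R^d$. Up to additive constants, these objectives have the form (6).

A point outside the simplex has depth zero. A point $x$ of the simplex has a positive barycentric coordinate $\lambda_i(x)$, and the halfspace $\{\lambda_i\ge\lambda_i(x)\}$ contains only vertex $i$. No design thus has depth above $1/(d+1)$. The depth guarantee of Theorem 4 cannot be improved by more than a factor three.

### 5.3. Faulty gradient evaluations

Consider arbitrary objectives, and suppose that $m$ solvers return rational gradients in $\mathbb R^n$. Assume that at most $m/(3(n+1))$ of the answers are wrong, in an arbitrary and unknown way.

Apply Theorem 4 to the returned vectors. One group contains no faulty answer, so the output is a convex combination of correct gradients, although not necessarily the one of minimum norm. For $m=800$ and $n=6$, this tolerates 38 faults.

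This use of Tverberg points is classical in Byzantine agreement (Mendes, Herlihy, Vaidya, & Garg, 2015). Theorem 4 makes it possible in expected polynomial time in every dimension.

## 6. Conclusions

We have related multiple gradient descent on subsets of objectives to halfspace depth. For bounded location problems, large random subsets lead *SMGDA* towards the deepest designs, though possibly very slowly. Computed subsets give depth above $1/(3(d+1))$ in randomized polynomial time, together with a partition that certifies it. The computation rests on one fact: with three times as many colours as dimensions, a single exchange reduces the volume of the truncated cone of common descent directions by a fixed factor.

Several limitations remain. The running time depends on the bit length of the data, and volume estimation makes the polynomial large. We do not reach the exact bound of Tverberg's theorem. Finally, Theorem 5 needs affine dependence on the parameters, and we do not know whether designs of depth of order $1/n$ can be computed efficiently for arbitrary convex objectives.
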